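# Task Dimension Sets the Tensor Rank of Learning in Random Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight changes of recurrent neural networks (RNNs), stacked over trials, are observed to have low tensor rank. The known bound applies to linear networks with low rank initial weights. Here we treat large nonlinear RNNs with dense Gaussian weights of any gain. For a task with $q$ error channels and small learning steps, we prove that the worst-case tensor rank at accuracy $\varepsilon$ is

$$\exp\Big((1+o(1))\sqrt{2\log q\,\log(1/\varepsilon)}\Big).$$

The upper bound is independent of the numbers of neurons and trials, and holds simultaneously for all trial orders, targets and rewards. It covers Hebbian plasticity and clipped backpropagation for any fixed amount of learning, and exact gradient descent up to an amount that does not shrink with network size. Gradient learning attains the bound with a single input and a single output.

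## 1 Introduction

Learning can alter $N^2$ synapses on each of $K$ trials, yet the changes appear to be tightly coordinated. Pellegrino, Cayco-Gajic and Chadwick [1] found that the neuron × neuron × trial tensor of weight changes has low rank, both in models fitted to motor cortex and in task-trained RNNs. They proposed that task complexity limits this rank. For a linear network with $m$ inputs, $d$ outputs and initial weights of rank $R$, they proved the bound $(2R+m+d)^2$.

That proof uses a subspace which learning leaves exactly invariant. It does not extend to nonlinear networks, and it is uninformative for full rank initial weights. The random tanh networks in which low tensor rank is observed are therefore not covered. The rank of Hebbian learning was also left open in [1].

**Main contributions.** We first bound the numerical tensor rank of learning in nonlinear random networks, for a class of rules containing gradient descent and Hebbian plasticity. The bound grows more slowly than any power of $1/\varepsilon$. We then show that it is optimal, including the leading constant in the exponent. This constant depends only on the number of error channels. The activation function, gain, trial duration and amount of learning enter at lower order.

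## 2 Low tensor rank learning in random networks

**The network.** Let $W^{(0)}\in\mathbb R^{N\times N}$ have entries $\mathcal N(0,g^2/N)$, and let the fixed matrices $B\in\mathbb R^{N\times m}$, $D\in\mathbb R^{N\times d}$ have entries $\mathcal N(0,1)$, all independent. We write

$$\langle y,z\rangle=y^Tz/N,\qquad \|y\|_2^2=\langle y,y\rangle,\qquad y\otimes z=yz^T/N,\qquad W^*=W^T.$$

Then $\|y\otimes z\|_F=\|y\|_2\|z\|_2$. Products and functions of vectors are entrywise.

A task consists of $q\ge2$ *channels*. Channel $\alpha$ has an input $u_\alpha:[0,T]\to\mathbb R^m$ and an output direction $v_\alpha\in\mathbb R^d$. Its activity $x$, adjoint $a$ and weight update $G_\alpha$ are defined by

$$
\begin{aligned}
\dot x&=-x+W\phi(x)+Bu_\alpha(t),& x(0)&=0,\\
-\dot a&=-a+\phi'(x)\psi(b),\quad b=W^*a,& a(T)&=\phi'(x(T))\psi(Dv_\alpha),
\end{aligned}\tag{1}
$$

$$G_\alpha(W)=\int_0^T\big(a+\chi(x)\big)\otimes\phi(x)\,dt.\tag{2}$$

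**Learning rules.** A *curriculum* is any finite sequence $e^{(0)},\dots,e^{(K-1)}\in\mathbb R^q$. It produces the weights

$$W^{(k+1)}=W^{(k)}+\sum_{\alpha=1}^q e^{(k)}_\alpha G_\alpha(W^{(k)}).\tag{3}$$

Its *step sizes* are $\eta_k=\sum_\alpha|e^{(k)}_\alpha|$ and its *budget* is $\sum_k\eta_k$. The following rules have this form.

- *Gradient descent.* If $\psi=\mathrm{id}$ and $\chi=0$, then $G_\alpha$ is the gradient of $\langle Dv_\alpha,\phi(x(T))\rangle$. With $P$ conditions, descent on any differentiable loss of the terminal outputs has $q=Pd$. Minibatches, targets and learning rates may change on every trial.
- *Clipped backpropagation.* Take $\chi=0$ and a bounded $\psi$, which may equal the identity on an arbitrarily long interval.
- *Hebbian plasticity.* Take $\psi=0$, $\chi=\phi$ and $q=P$. The coefficients may include any reward signal.

**The weight tensor.** Let $\Delta^{(k)}=W^{(k)}-W^{(0)}$. We define $\operatorname{rank}_\varepsilon$ as the least $R$ for which there are vectors $y_r,z_r$ and trial factors $c_r^{(k)}$ with

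$$\max_{k\le K}\Big\|\Delta^{(k)}-\sum_{r=1}^Rc_r^{(k)}\,y_r\otimes z_r\Big\|_F\le\varepsilon .$$

For bounded weights, Gronwall's inequality shows that $W^{(0)}$ plus this approximation reproduces the activity to $O(\varepsilon)$ on every trial.

**Assumptions.** For some $\Lambda\ge1$, the numbers $|\phi(0)|,|\psi(0)|,|\chi(0)|,|v_\alpha|$ are at most $\Lambda$. For all $j\ge0$, the $j$th derivatives of $\phi',\psi',\chi',u_\alpha$ are bounded by $\Lambda^{j+1}(j!)^\Lambda$. This allows tanh, softplus, the identity and the usual smooth bump functions.

If $\phi,\psi,\chi$ are bounded by $\Lambda$, we call every finite budget $\ell$ *admissible*. Otherwise $\ell$ is admissible if $\ell\le\ell_0$, where $\ell_0>0$ depends only on $g,T,\Lambda,m,d$. Constants $C,c>0$ may depend on these parameters and on $q,\ell$, but never on $N$, $K$, $\varepsilon$ or the curriculum.

## 3 Related work

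**Low rank learning.** The closest result is the linear bound of [1]. Schuessler et al. [2] explained low matrix rank changes on a random background using linear networks at steady state. Invariant subspaces are known for deep linear networks [3], and approximately for smooth two-layer networks with small initial weights [4]. Recent work reduces learning in low rank RNNs to a few overlaps [5], or studies its dimensionality through the tangent kernel [6]. None of these works bounds the tensor rank of learning in a nonlinear RNN with full rank random weights.

**Infinite networks.** We use Yang's Master Theorem [7]. We represent a Gaussian matrix by Gaussian isometries and their adjoints, as do Chaintron, Chizat and Maass [8] and Altrock and Dereich [9]. Our stability estimate is of the quasi-Lipschitz type in [8]. The limit theorems in these works concern a fixed number of training steps. We need derivative bounds of every order, uniform in the number of steps.

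**Signatures and trial order.** Expansions of controlled systems in iterated integrals are due to Chen and Fliess; see [10]. Their second-order terms, the Lie brackets, have been used to predict effects of training order [11]. Our lower bound also uses Butcher's tree expansion [12] and Voiculescu's Fock space model [13].

## 4 Task dimension determines the tensor rank of weight updates

**Main results.** Throughout, $L=\log(1/\varepsilon)$.

**Theorem 1.** *Let $\ell$ be admissible and $\varepsilon$ sufficiently small. With probability tending to one as $N\to\infty$, every curriculum of budget at most $\ell$, with any number of trials, satisfies*

$$\log\operatorname{rank}_\varepsilon\le\sqrt{2L\log\kappa}+CL^{1/3}.$$

*Here $\kappa=q$ if all step sizes are at most $\varepsilon^2$, and $\kappa=2q$ for arbitrary step sizes.*

One event serves for all curricula. The curriculum may therefore depend on the network's errors, or be chosen with full knowledge of its weights.

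**Theorem 2.** *Let $g,T>0$, $q\ge2$ and $m=d=1$. Suppose that $\chi=0$, $\phi(0)=\psi(0)=0$ and $\phi'(0)=\psi'(0)=1$. There are inputs $u_1,\dots,u_q$, satisfying our assumptions for some $\Lambda$, with the following property. For each small $\varepsilon$, there are an amplitude $\delta\in(0,1]$ and a deterministic curriculum on the channels $(\delta u_\alpha,\delta)$ such that, with probability tending to one as $N\to\infty$,*

$$\log\operatorname{rank}_\varepsilon\ge(1-o(1))\sqrt{2L\log q}.$$

*The step sizes are at most $\varepsilon^2$. The budget and the $o(1)$ term tend to zero with $\varepsilon$.*

Both theorems apply to exact gradient descent in tanh networks at any gain. Together they show that, for small steps, the best error guarantee at rank $R$ is

$$\exp\Big(-(1+o(1))\frac{(\log R)^2}{2\log q}\Big).$$

This decays faster than every power of $R$, but exponential decay cannot hold in general.

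For linear networks, $\delta^2$ can be absorbed into the curriculum, so one fixed task suffices in Theorem 2. Starting from $W^{(0)}=0$, that task would have tensor rank at most four by [1]. With random initial weights, the number of conditions matters even when $m=d=1$.

**Origin of the exponent.** The weights accumulate $q$ update fields. Each of these accumulates $q$ second-order fields, and so on, giving $q^j$ fields at order $j$. We store the fields of order $j$ at about $q^{n-j}$ checkpoints. Each order then costs about $q^n$ components, while the errors multiply to $\prod_jq^{j-n}\approx q^{-n^2/2}$.

Two facts make this count rigorous and sharp. First, fields of order $n$ have size $e^{o(n^2)}$ in the infinite network. This does not follow from operator norm bounds, because entrywise products are unbounded in $\|\cdot\|_2$ and the absolute row sums of $W^{(0)}$ grow like $\sqrt N$. Second, the $q^n$ fields can be quantitatively independent, because alternating products of $W^{(0)}$ and its transpose record the order of the trials. The proofs are in the Supplementary Material.

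## 5 Discussion

**Summary.** Low tensor rank learning requires neither linear dynamics nor low rank initial weights. It follows from smoothness and a finite number of error channels, and that number determines the leading growth of the worst-case rank.

**Modelling limitations and future work.** For unclipped gradients we have not removed the restriction $\ell\le\ell_0$. It is used only to keep the weights bounded and the current $W^*a$ sub-Gaussian. The results are asymptotic and do not predict the particular small ranks measured in [1]. The lower bound uses a designed curriculum with signed errors and, in nonlinear networks, weak inputs. Typical curricula and Hebbian rules may have smaller rank. We do not treat ReLU activations or noise within trials.

**Broader impact.** Theorem 1 justifies fitting a fixed connectivity plus a low rank tensor to a learning circuit. Since Hebbian and gradient rules obey the same bound, a good fit alone does not identify the learning rule.

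# Supplementary Material

The *mass* of a linear combination is the sum of the absolute values of its coefficients.

## A The infinite network

Give $\Omega=\mathbb R^{m+d}\times\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ the standard Gaussian measure, with coordinates $(B,D,\xi^+,\xi^-)$. Let $(h_j)$ be an orthonormal basis of $\mathcal H=L^2(\Omega)$. Define isometries by $I_\pm h_j=\xi_j^\pm$, and set

$$X=g(I_++I_-^*).$$

The *infinite network* is (1)–(3) in $\mathcal H$, with $W^{(0)}=X$. Here $(y\otimes z)z'=\langle z,z'\rangle y$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Each equation in (1) is globally Lipschitz in its own unknown, so it has a unique solution.

A *program vector* is built from the columns of $B,D$ by finitely many multiplications by $W^{(0)}$ or its transpose and entrywise Lipschitz functions of earlier vectors. We use the following form of the Master Theorem [7].

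> As $N\to\infty$, inner products of program vectors converge almost surely to those of the same program run in $\mathcal H$.

In the notation of [7], the Gaussian part of $W^{(0)}z$ is $gI_+z$. Its correction term is $gI_-^*z$, by Gaussian integration by parts.

At finite $N$ we work on the event that $\|W^{(0)}\|_{\rm op}\le3g$ and all columns of $B,D$ have norm at most 2. Its probability tends to one. On this event, and in the infinite network, admissible curricula satisfy

$$\|\Delta^{(k)}\|_F+\|G_\alpha\|_F+\|x\|_2+\|a\|_2+\|b\|_2\le C.\tag{4}$$

Indeed, if $\phi,\psi,\chi$ are bounded, so are $a$ and $G_\alpha$. Otherwise, Gronwall's inequality bounds $G_\alpha$ while $\|\Delta\|_F\le1$, and a small $\ell_0$ preserves this condition. We choose $\ell_0$ so that this estimate and Lemma 2 hold up to budget $2\ell_0$, leaving room to perturb a curriculum.

For $\lambda\ge1$, splitting at $|\tilde b|=\lambda$ gives

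$$\|\phi'(x)\psi(b)-\phi'(\tilde x)\psi(\tilde b)\|_2\le C\big(\lambda\|x-\tilde x\|_2+\|b-\tilde b\|_2+\|(|\tilde b|-\lambda)_+\|_2\big).\tag{5}$$

**Lemma 1.** *Fix an admissible curriculum. Inner products of Lipschitz functions of $x,a,b$, at any times, channels and trials, converge in probability to their values in the infinite network. So does the Gram matrix of the $\Delta^{(k)}$.*

*Proof.* Call a vector approximable if, for every $\theta>0$, one program vector is within $\theta$ of it both in $\mathcal H$ and, with probability tending to one, at finite $N$. Inner products of approximable vectors converge.

Approximability is preserved by $W^{(0)}$, its transpose, Lipschitz functions, linear combinations with convergent coefficients, and limits uniform in $N$. It is also preserved by $(x,b)\mapsto\phi'(x)\psi(b)$. Clipping $b$ at $\lambda$ makes this map Lipschitz at a cost $C\|(|b|-\lambda)_+\|_2$, whose limit is small for large $\lambda$.

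The Picard iterates for (1) are Lipschitz in time, uniformly in $N$. By (5) and compactness of $[0,T]$, their integrals can be approximated by Riemann sums with meshes independent of $N$. The iterates are therefore approximable, and they converge at a rate independent of $N$. The same Riemann approximation applies to (2). Induction over trials finishes the proof. ∎

## B Regularity of learning

This section concerns the infinite network.

### B.1 Norms on which the random weights are bounded

The Malliavin derivatives [14] of $z\in\mathcal H$ are the kernels

$$\nabla_\pm z(\omega_0,\omega_1)=\sum_j\frac{\partial z}{\partial\xi_j^\pm}(\omega_0)\,h_j(\omega_1).$$

For $\sigma\in\{+,-\}^k$, define $\nabla_\sigma z(\omega_0,\dots,\omega_k)$ by applying $\nabla_{\sigma_1},\dots,\nabla_{\sigma_k}$ successively, **each time in the newest variable**. These are not the usual higher Malliavin derivatives. Only the first operation acts on $\omega_0$, so every $\nabla_\sigma$ obeys a first-order chain rule:

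$$\nabla_\sigma F(z_1,z_2)=\sum_i\partial_iF\big(z_1(\omega_0),z_2(\omega_0)\big)\,\nabla_\sigma z_i.\tag{6}$$

For $2\le r,p<\infty$, put

$$[z]_{r,p}=\sum_{k\ge1}\sum_{\sigma\in\{+,-\}^k}\|\nabla_\sigma z\|_{L^r(\Omega^k;L^p(\Omega))},\qquad \|z\|_{r,p}=\|z\|_p+[z]_{r,p},$$

with the $L^p$ norm taken in the last variable. The Malliavin derivative is closed, so these norms are complete and lower semicontinuous under $L^2$ convergence. In each Gronwall argument below, finiteness follows by first estimating the Picard iterates.

The variable $I_\pm z$ is Gaussian with variance $\|z\|_2^2$. Its derivatives are $\nabla_\pm I_\pm z=z(\omega_1)$ and $\nabla_\mp I_\pm z=0$. Hence $[I_\pm z]_{r,p}=\|z\|_{r,p}$.

Integration by parts gives $I_\pm^*z=\mathbb E_{\omega_0}\nabla_\pm z(\omega_0,\cdot)$. By Minkowski's and Jensen's inequalities, $\|I_\pm^*z\|_{r,p}\le[z]_{r,p}$. Therefore

$$\|Xz\|_{r,p},\ \|X^*z\|_{r,p}\le 2g\|z\|_{r,p}+g\sqrt p\,\|z\|_2.\tag{7}$$

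### B.2 Activity and adjoint

**Lemma 2.** *Along every admissible curriculum, for all $p\ge2$,*

$$\|x\|_{4,p}+\|a\|_{4,p}+\|b\|_{4,p}\le C\sqrt p.$$

*Proof.* On trial $k$, define

$$Z_k(r)=\sup_{p,\alpha,t}\frac{1+\|x\|_{r,p}+\|a\|_{r,p}+\|b\|_{r,p}}{\sqrt p},\qquad S_k(r)=1+\sum_{l<k}\eta_lZ_l(r).$$

All constants in this proof are independent of $r$. By (2), (4) and (7),

$$\|W^{(k)}z\|_{r,p}+\|W^{(k)*}z\|_{r,p}\le C\|z\|_{r,p}+C\sqrt p\,S_k(r)\|z\|_2.\tag{8}$$

Using (6) and Gronwall's inequality, we obtain $\|x\|_{r,p}\le C\sqrt p\,S_k(r)$.

If $\psi$ is bounded, then $\phi'(x)\psi(b)$ is Lipschitz in $(x,b)$, and the same argument applies to the adjoint. Thus $Z_k(r)\le CS_k(r)\le Ce^{C\ell}$, as required.

For general $\psi$, let $1/r=1/\rho+1/r'$. Hölder's inequality gives

$$[\phi'(x)\psi(b)]_{r,p}\le C[b]_{r,p}+C(1+\|b\|_\rho)[x]_{r',p}.$$

Since $\|\psi(Dv_\alpha)\|_\rho\le C\sqrt\rho$, the adjoint equation yields

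$$\|a(t)\|_{r,p}+\|b(t)\|_{r,p}\le C\sqrt p\,S_k(r')\Big(\sqrt\rho+\int_t^T\|b(s)\|_\rho\,ds\Big).\tag{9}$$

We prove $S_k(8)\le2$ by induction. Suppose it holds through trial $k$. Use (9) with $(r,\rho,r')=(2,4,4)$. Taking $p=4$ and applying Gronwall's inequality gives $\|b\|_4\le C$. Taking general $p$ then gives $\|b\|_p\le C\sqrt p$. Substituting this into (9) shows that

$$Z_l(r)\le C\sqrt\rho\,S_l(r')\qquad(l\le k)\tag{10}$$

whenever $1/r=1/\rho+1/r'$.

Insert (10) repeatedly into the definition of $S_{k+1}(8)$, using $\rho_i=24\,i^{3/2}$ at the $i$th insertion. This is an iteration in a scale of norms, as in Ovsyannikov's method. It is allowed because $\sum_i1/\rho_i<1/8$, and it terminates because the trial index decreases. The sum of $\eta_{l_1}\cdots\eta_{l_j}$ over decreasing indices is at most $\ell^j/j!$. Hence

$$S_{k+1}(8)\le\sum_{j\ge0}(C\ell)^j(j!)^{-1/4}\le2$$

if $\ell_0$ is small. Finally, apply (10) with $r=4$ and $\rho=r'=8$. ∎

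### B.3 Derivatives of all orders

A *letter* is a nonempty tuple of channels, and a *word* $w$ is a sequence of letters. Its length $|w|$ is the total number of channel symbols. There are at most $(2q)^j$ words of length $j$. Exactly $q^j$ are *simple*, meaning that every letter is a single channel.

Give each symbol of $w$ a variable $s_i$. Starting from $W$, perform one update (3) per letter, from left to right, with coefficient $s_i$ on the channel of symbol $i$. Call the result $W(s)$, and define

$$\partial_wf=\partial_{s_1}\cdots\partial_{s_{|w|}}f(W(s))\big|_{s=0},\qquad Y_w=\partial_wW.$$

Thus $Y_\alpha=G_\alpha$. For a letter $\gamma=(\alpha_1,\dots,\alpha_i)$, we have $Y_{\gamma w}=d^iY_w[G_{\alpha_1},\dots,G_{\alpha_i}]$, where $d$ denotes differentiation in $W$.

**Lemma 3.** *Let $H_n=\exp(Cn^{3/2})$, with $C$ large. At any weights reached by an admissible curriculum, the derivatives $\partial_t^i\partial_w$ of $a,\phi(x),\chi(x)$ of total order at most $n$ have $L^2$ norm at most $H_n$. Also $\|Y_w\|_F\le H_n$ for $1\le|w|\le n$. These bounds remain valid in two variants:*

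1. *A fixed coefficient vector is added to the first update, keeping the budget admissible.*
2. *The starting weights are $X$, the channels are $(\delta u_\alpha,\delta v_\alpha)$ with $|\delta|\le1$, and derivatives in $\delta$ are included in the total order.*

*Proof.* For $p\ge4$, write $|z|_p=\|z\|_{r,p}$ with $1/r=1/4+1/p$. These norms increase with $p$. Hölder's inequality, (6), (8) and Lemma 2 give

$$
\begin{aligned}
|yz|_p&\le|y|_{p_1}|z|_{p_2}\qquad(1/p=1/p_1+1/p_2),\\
|F(x,b)z|_p&\le C\sqrt p\,\|F\|_{C^1}|z|_p,\\
|Wz|_p+|W^*z|_p&\le C|z|_p+C\sqrt p\,\|z\|_2 .
\end{aligned}\tag{11}
$$

Consider either linearized equation,

$$\dot z=-z+W(\phi'(x)z)+f,\qquad -\dot z=-z+\phi'(x)\psi'(b)W^*z+f,$$

with initial or terminal value $z_0$. By (11), the right side has norm at most $C\sqrt p\,|z|_p+Cp\|z\|_2+|f|_p$. Applying Gronwall's inequality first in $L^2$ and then in $|\cdot|_p$ gives

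$$\sup_t|z|_p\le e^{C\sqrt p}\big(|z_0|_p+\sup_t|f|_p\big).\tag{12}$$

Difference quotients solve equations of the same form, with coefficients averaged between two solutions. The usual proof of smooth dependence therefore applies in these norms, and all the derivatives exist.

Say that a vector is measured at *degree* $i$ when its norm is $|\cdot|_{8n/i}$, for $1\le i\le2n$. Degrees add under products. Choose $Q=e^{C\sqrt n}$ larger than $2n$, the constants in (11) and (12) for $p\le8n$, and the degree-one norms of the undifferentiated vectors. We may also assume that the $l$th derivatives of $\phi',\psi',\chi',u_\alpha$ are at most $Q^{l+1}$ for $l\le n+2$.

We claim that derivatives of order $1\le j\le n$ have norm at most

$$j!\,U^{2j-1},\tag{13}$$

where $U$ is a fixed power of $Q$. Derivatives of $x,\phi(x),\chi(x)$ are measured at degree $2j-1$, and those of $a,b$ at degree $2j$.

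Assume this below order $j$. Differentiate (1) $j$ times, at first in variables other than $t$. The highest derivative of the unknown solves one of the linearized equations. Its forcing and boundary value contain the following terms, where $c_1$ is an absolute constant.

*Products of $l\ge2$ lower derivatives.* Their orders sum to $j$, so they have the required degree. The unbounded factor $\psi(b)$ multiplies only derivatives of $x$, which leave one degree to spare. The sum of $j_1!\cdots j_l!$ over ordered set partitions into $l$ blocks is $j!\binom{j-1}{l-1}\le j!\,n^l$. These terms contribute at most

$$j!\sum_{l\ge2}Q^{c_1l}U^{2j-l}\le2Q^{2c_1}j!\,U^{2j-2}\qquad\text{if }U\ge2Q^{c_1}.$$

*Terms containing a derivative of $W$.* Each update is affine in its own variables. A nonzero derivative of $W(s)$ is therefore a derivative of some $G_\alpha$ of one order less. By (2), such a term is an integral of a vector times an inner product, whose three factors have total order $j-1$. The vector has degree at most $\max(1,2j-2)$. Leibniz's rule bounds these terms by $Q^{c_1}j!\,U^{2j-2}$. In variant 1, undifferentiated factors may come from the preceding trial, where Lemma 2 also applies.

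*Derivatives of the task.* Input terms obey the same bound. In the terminal condition, $\delta Dv_\alpha$ is treated like $b$. Its first derivative in $\delta$ is bounded by $Q$ and its higher derivatives vanish.

By (12), the order-$j$ derivatives of $x$ are at most $Q^{O(1)}j!\,U^{2j-2}$. This also controls the remaining adjoint term $\phi''(x)\psi(b)\partial^jx$ and its terminal analogue. The same bound then follows for $a$, and for $b,\phi(x),\chi(x)$.

If a derivative of $x$ or $a$ contains $\partial_t$, we instead read it from the right side of (1), differentiated $j-1$ times. The preceding estimates give the same bound. All the exponents $O(1)$ are absolute, so a sufficiently large fixed power $U$ of $Q$ proves (13).

Finally, $n!\,U^{2n}=\exp(O(n^{3/2}))$. The bound on $Y_w$ follows from (2). ∎

## C Upper bound on the tensor rank

We prove Theorem 1, first in the infinite network.

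**Nested checkpoints.** Write $Y_w^k=Y_w(W^{(k)})$. For a letter $\gamma=(\alpha_1,\dots,\alpha_i)$, put $e_\gamma=e_{\alpha_1}\cdots e_{\alpha_i}/i!$. Then $\sum_{|\gamma|=i}|e_\gamma^{(k)}|\le\eta_k^i$. Taylor's theorem and variant 1 of Lemma 3 give

$$\Big\|Y_w^{k+1}-Y_w^k-\sum_{|\gamma|<i}e^{(k)}_\gamma Y_{\gamma w}^k\Big\|_F\le\eta_k^iH_{|w|+i},\tag{14}$$

where the sum is over letters.

Fix $n$, and put $\beta_j=\kappa^{j-n}$ for $1\le j<n$. Let $\Gamma_j$ contain trial 0 and each trial at which the budget spent since the previous member of $\Gamma_j$ first exceeds $\beta_j$. Then $|\Gamma_j|\le1+\ell/\beta_j$. Call the operators $Y_w^k$ with $1\le|w|<n$ and $k\in\Gamma_{|w|}$ *stored*.

We claim that every $Y_w^k$ with $1\le|w|=j\le n$ is within

$$\varepsilon_j=2^{n-j}H_n\prod_{i=j}^{n-1}\beta_i$$

of a combination of stored operators of mass at most $2^{n-j}$.

For $j=n$, use zero. For $j<n$, sum (14) with $i=n-j$ from the last checkpoint in $\Gamma_j$ to $k$. This interval has budget at most $\beta_j$. Substitute the approximations for the longer words. Since the $\beta_i$ increase, the error is at most

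$$\sum_{i=1}^{n-j}\beta_j^i\,\varepsilon_{j+i}\le\varepsilon_j.$$

The mass is at most $1+\sum_{i=1}^{n-j}2^{n-j-i}=2^{n-j}$. This proves the claim.

If all steps are at most $\varepsilon^2$, use $i=\min(2,n-j)$ in (14) instead. Only simple words then need to be stored, and the total additional error is at most $n\varepsilon^2H_n$. In either case we use at most $\kappa^j$ words of length $j$.

Now $\Delta^{(k)}=\sum_{l<k}\sum_\alpha e_\alpha^{(l)}Y_\alpha^l$. Every slice is therefore within

$$\ell H_n\big(2^n\kappa^{-n(n-1)/2}+n\varepsilon^2\big)$$

of a combination of stored operators of mass at most $\ell2^n$. This error is below $\varepsilon/4$ for small $\varepsilon$ and

$$n=\Big\lceil\sqrt{2L/\log\kappa}+CL^{1/4}\Big\rceil.$$

**Rank-one components.** Let $|w|=j$. The operator $Y_w$ vanishes unless its last letter is a single channel $\alpha$. In that case, Leibniz's rule writes it as a sum of $2^{j-1}$ integrals

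$$\int_0^T\partial_{w'}\big(a+\chi(x)\big)\otimes\partial_{w''}\phi(x)\,dt,\qquad |w'|+|w''|=j-1.$$

Subwords of simple words are simple. At each checkpoint, all stored words of length $j$ thus share at most $j\kappa^j$ different integrals.

Put $\nu=\lceil n^{4/3}\rceil$ and divide $[0,T]$ into $J=\lceil\exp(C_1n^{2/3})\rceil$ equal intervals. On each, replace the integrand by its Taylor polynomial of degree less than $\nu$. Each integral becomes a sum of at most $\nu^2J$ rank-one operators, with error at most

$$T(2T/J)^\nu H_{n+\nu}^2.$$

Since $H_{n+\nu}=e^{O(n^2)}$ and $L=O(n^2)$, a large $C_1$ makes this smaller than $\varepsilon/(4\ell\,4^n)$. Consequently, in the infinite network,

$$\operatorname{rank}_{\varepsilon/2}\le\nu^2J\sum_{j<n}(1+\ell\kappa^{n-j})\,j\kappa^j\le\kappa^ne^{Cn^{2/3}}.\tag{15}$$

This is the bound in Theorem 1.

**Finite networks and all curricula.** Let $0<\theta\le\varepsilon^2$. Split any curriculum greedily into at most $2\ell/\theta+1$ consecutive blocks, each of which is a single step or has budget at most $\theta$. Replace each block by one step, whose coefficients are the block sums rounded towards zero to multiples of $\theta^2$. These *reference curricula* form a finite set and satisfy the original bounds on budget and step size.

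Fix $\lambda\ge1$. By Lemmas 1 and 2, with probability tending to one, all trials and channels of all reference curricula satisfy

$$\|(|Dv_\alpha|-\lambda)_+\|_2+\int_0^T\|(|b|-\lambda)_+\|_2\,dt\le Ce^{-c\lambda^2}.$$

For a reference weight matrix $\tilde W$ and any $W$ obeying (4), equation (5) and Gronwall's inequality then give

$$\|G_\alpha(W)-G_\alpha(\tilde W)\|_F\le C\lambda\|W-\tilde W\|_F+Ce^{-c\lambda^2}.$$

Within a block of several steps, the true weights move by at most $C\theta$. The total rounding error is $O(\theta)$. By the discrete Gronwall inequality, every true slice is within

$$Ce^{C\lambda}\big(\lambda\theta+e^{-c\lambda^2}\big)$$

of a slice of its reference. Choose $\lambda$ and then $\theta$ to make this at most $\varepsilon/8$.

It remains to transfer (15) for each reference. Replace the time integrals in its slices by Riemann sums, with error at most $\varepsilon/8$ in both networks. In $\mathcal H$, project the factors from (15) onto the span of the finitely many vectors in these sums. This does not increase the distance to the Riemann sums. Use the same linear combinations as factors at finite $N$. By Lemma 1, the error on the reference slices is at most $3\varepsilon/4+o(1)$ in probability. A union bound over the references proves Theorem 1. ∎

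## D Lower bound on the tensor rank

All words in this section are simple, and $Y_w$ is evaluated at $W=X$.

### D.1 Random weights record the order of trials

Let $Y_w^{\rm lin}$ denote $Y_w$ for $\phi=\psi=\mathrm{id}$, $\chi=0$, $m=d=1$ and $v_\alpha=1$.

**Lemma 4.** *There are inputs $u_1,\dots,u_q$ satisfying our assumptions such that, for all $n\ge1$,*

$$\Big\|\sum_{|w|=n}c_wY_w^{\rm lin}\Big\|_F\ge e^{-Cn}\Big(\sum_wc_w^2\Big)^{1/2}.$$

*Proof.* Choose bump functions $\rho_\alpha$ supported in $(0,1)$, with moments $\mu_j^\alpha=\int s^j\rho_\alpha(s)\,ds$. Define $q\times q$ matrices

$$A_\nu(i,\alpha)=\frac{\mu^\alpha_{i+\nu+2}}{(i+\nu+2)!},\qquad \nu\ge0.$$

If the bumps are concentrated near distinct points, $A_0$ is invertible by the Vandermonde determinant. Put $\zeta=\sup_\nu\|A_0^{-1}A_\nu\|<\infty$.

For a small $\tau\le T$, set $u_\alpha(T-s)=e^s\rho_\alpha(s/\tau)$. Then $x(T)=\sum_jp_j^\alpha W^jB$ with $p_j^\alpha=\tau^{j+1}\mu_j^\alpha/j!$. At $W=X$,

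$$G_\alpha=\sum_{j,k}p^\alpha_{j+k+1}\,X^{*j}D\otimes X^kB,$$

$$dG_\alpha[y\otimes z]=\sum_{i,j,k}p^\alpha_{i+j+k+2}\Big(\langle z,X^iB\rangle\,X^{*k}D\otimes X^jy+\langle y,X^{*i}D\rangle\,X^{*j}z\otimes X^kB\Big).\tag{16}$$

The ranges of $I_+$ and $I_-$ are orthogonal to each other and to $B,D$. The *strings* obtained by applying products of $I_\pm$ to $B$ or $D$ are therefore orthonormal. A *run* in a string is a maximal block of equal signs. Since $I_-^*I_+=0$,

$$X^j=g^j\sum_{f=0}^jI_+^{j-f}(I_-^*)^f.$$

Thus $X^j$ erases $f$ leading minus signs and then adds $j-f$ plus signs. It creates at most one new run. The same holds for $X^{*j}$ with the signs exchanged.

For $w=\alpha_1\cdots\alpha_n$, the product rule expands $Y_w^{\rm lin}$ into nested derivatives of the $G_\alpha$, indexed by trees with $n$ nodes. In any derivative of $G_\alpha$, each tensor factor is a power of $X$ or $X^*$ applied to $B$, $D$, or a factor of an argument. A tree with $h$ levels therefore produces strings with at most $h$ runs. Only the chain

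$$dG_{\alpha_n}\big[\cdots dG_{\alpha_2}[G_{\alpha_1}]\cdots\big],$$

which occurs once, can produce $n$ runs.

For $\mathbf i\in\{1,\dots,q\}^n$, consider the string with $n$ runs

$$y_{\mathbf i}=\cdots I_-^{i_3}I_+^{i_2}I_-^{i_1+1}D.$$

We compute the coefficient of $y_{\mathbf i}\otimes B$ if $n$ is odd, and of $D\otimes y_{\mathbf i}$ if $n$ is even.

Every step of the chain must add a run to the growing factor, which changes sides in (16). Let $k_l$ be the length of the other factor after step $l$. Let $f_l$ be the number of signs erased from run $l$ at step $l+1$. At the ends, $k_0=f_0=k_n=f_n=0$.

The inner product at step $l\ge2$ forces the index $i$ in (16) to equal $k_{l-1}$. The power $j$ at step $l$ must be $i_l+f_{l-1}+f_l$, plus one when $l=1$. With $\nu_l=k_l+f_l$, step $l$ contributes

$$g^{i_l+\nu_{l-1}+\nu_l}\,p^{\alpha_l}_{i_l+\nu_{l-1}+\nu_l+2},$$

with one additional factor $g$ at $l=1$. There are $\nu_l+1$ choices of $(k_l,f_l)$. The matrix of coefficients, indexed by $(\mathbf i,w)$, is therefore

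$$g\,\big(\operatorname{diag}_i(g^i\tau^{i+3})A_0\big)^{\otimes n}\,\Phi_n,$$

where

$$\Phi_n=\sum_{\nu_1,\dots,\nu_{n-1}\ge0}\ \prod_{l=1}^{n-1}(\nu_l+1)(g\tau)^{2\nu_l}\ \bigotimes_{l=1}^nA_0^{-1}A_{\nu_{l-1}+\nu_l}.$$

Put $\vartheta=\sum_{\nu\ge1}(\nu+1)(g\tau)^{2\nu}$ and $\Phi_0=1$. Splitting at the last $l<n$ with $\nu_l=0$ gives

$$\Phi_n=\sum_{j=1}^n\Phi_{n-j}\otimes\Theta_j,\qquad\Theta_1=\mathrm{Id},\qquad\|\Theta_j\|\le\zeta^j\vartheta^{j-1}.$$

Choose $\tau$ so that $\sum_{j\ge2}\zeta^j(2\vartheta)^{j-1}\le1/2$. We show by induction that $\|\Phi_nz\|\ge\frac12\|(\Phi_{n-1}\otimes\mathrm{Id})z\|$ for all $z$. The earlier inequalities remain true after tensoring with an identity, so

$$\|(\Phi_{n-j}\otimes\Theta_j)z\|\le2^{j-1}\|\Theta_j\|\,\|(\Phi_{n-1}\otimes\mathrm{Id})z\|.$$

The triangle inequality closes the induction. The least singular value of $\Phi_n$ is thus at least $2^{-n}$, and Bessel's inequality proves the lemma. ∎

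### D.2 A curriculum that exposes every word

Identify $y\in\mathbb R^q$ with $\sum_\alpha y_\alpha\alpha$ in the algebra of formal series in noncommuting channel symbols. A piecewise linear path $\pi$ with increments $y_1,\dots,y_j$ has *signature*

$$\operatorname{Sig}(\pi)=\exp(y_1)\cdots\exp(y_j).$$

Concatenation multiplies signatures, and reversal inverts them. The terms of length $i$ have mass at most $\operatorname{length}(\pi)^i$.

From now on, fix an integer $M\ge1$, put $n=Mr$, and let $r\to\infty$. Constants may depend on $M$.

**Lemma 5.** *There is a piecewise linear path of length at most $q^{-r}$ with the following property. For each word $w$ of length $n$, a finite combination of signatures of its initial segments, of mass at most*

$$q^{(1+3/M)n^2/2+o(n^2)},\tag{17}$$

*equals $w$ plus a series of mass at most $\exp(-cr^{7/4})$.*

*Proof.* Put $r_1=\lceil r^{3/4}\rceil$, and first discard words longer than $r+r_1$. The truncated algebra has dimension at most $V=2q^{r+r_1}$.

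Among signatures of paths of length at most one, choose a basis of their span whose determinant is at least half the supremum in absolute value. Call the corresponding paths $\pi_i$. There are at most $V$ of them. By Cramer's rule, every other such signature is a combination of theirs with mass at most $2V$.

A word $\alpha_1\cdots\alpha_r$ equals

$$\partial_{s_1}\cdots\partial_{s_r}\big[\exp(s_1\alpha_1)\cdots\exp(s_r\alpha_r)\big]_{s=0}.$$

The truncated expression has degree at most $2r$ in each variable. By Markov's polynomial inequality and duality, each derivative at zero is a combination of values on $[0,1/r]$ with mass at most $8r^3$. The word is therefore $\sum_ic_i\operatorname{Sig}(\pi_i)$ in the truncated algebra, with mass at most $E=2V(8r^3)^r=e^{O(r\log r)}$.

Return to the full algebra and scale the paths by $h\le q^{-r}$. Then

$$h^{-r}\sum_ic_i\operatorname{Sig}(h\pi_i)=\alpha_1\cdots\alpha_r+\text{a series of mass at most }2Eq^{-rr_1}.\tag{18}$$

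Build a rooted tree of depth $M$. The edges leaving each node at depth $l-1$ are the paths $h_l\pi_i$, where $h_l=q^{-r}(4V)^{-l}$. Traverse the tree depth first, retracing every edge on the way back. The total length is at most $2\sum_lV^lh_l\le q^{-r}$.

At a leaf, the completed excursions cancel, so the signature is the product along its branch. Split $w$ into $M$ blocks of length $r$ and multiply the corresponding identities (18), using $h_l$ for block $l$. The result is a combination of leaf signatures with the required remainder. Its mass is at most $E^M\prod_lh_l^{-r}$. The logarithm of this bound to base $q$ is

$$r^2\sum_{l=1}^M(1+l)+o(r^2)=(1+3/M)\,n^2/2+o(n^2).\qquad∎$$

### D.3 Proof of Theorem 2

Use the inputs of Lemma 4, and write $Y_w(\delta)$ for the fields of the nonlinear network with channels $(\delta u_\alpha,\delta)$. Let $n=Mr$ be the largest multiple of $M$ such that

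$$\varepsilon\le q^{-(1+4/M)n^2/2}.\tag{19}$$

**From slices to fields.** Subdivide the path of Lemma 5 into increments of size at most $\eta\le\varepsilon^2$, keeping the leaves as subdivision points. Use these increments as the curriculum. Its budget is at most $q^{-r}$, which is admissible for large $r$.

Put $n'=3Mn$. Iterating (14) from trial zero, with $i=2$ and finally $i=1$, gives

$$\Delta^{(k)}=\sum_{1\le j<n'}\ \sum_{\alpha_1,\dots,\alpha_j}\ \sum_{l_1<\dots<l_j<k}e^{(l_1)}_{\alpha_1}\cdots e^{(l_j)}_{\alpha_j}\,Y_{\alpha_1\cdots\alpha_j}(\delta)+\mathcal E_k,$$

where $\|\mathcal E_k\|_F\le H_{n'}(q^{-3n^2}+n'\eta)$.

As $\eta\to0$, the iterated sums tend to the signature coefficients. Also $H_{n'}=\exp(O(r^{3/2}))$, and (17) is at most $q^{2n^2+o(n^2)}$. For sufficiently small $\eta$, Lemma 5 therefore puts every $Y_w(\delta)$ with $|w|=n$ within $\exp(-cr^{7/4})$ of a combination of slices whose mass is at most (17). This holds uniformly in $\delta\in(0,1]$.

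**Removing the nonlinearity.** The assumptions at zero imply $x=\delta x^{\rm lin}+O(\delta^2)$ and $a=\delta a^{\rm lin}+O(\delta^2)$. Hence $G_\alpha=\delta^2G_\alpha^{\rm lin}+O(\delta^3)$, also after differentiation in the weights. Each term of $Y_w$ contains $n$ factors $G_\alpha$, so

$$Y_w(\delta)=\delta^{2n}Y_w^{\rm lin}+O(\delta^{2n+1}).$$

Put $\delta_0=\exp(-r^{5/8})$ and $\delta_i=i\delta_0/(3n)$ for $1\le i\le3n$. By variant 2 of Lemma 3, the Taylor polynomial of degree less than $3n$ approximates $Y_w$ on $[0,\delta_0]$ within $\delta_0^{3n}H_{4n}$. Lagrange interpolation recovers its coefficient of $\delta^{2n}$ from its values at the $\delta_i$, with mass $\delta_0^{-2n}e^{O(n\log n)}$. Thus

$$\Big\|Y_w^{\rm lin}-\sum_{i=1}^{3n}\lambda_iY_w(\delta_i)\Big\|_F\le e^{-cr^{13/8}},\qquad\sum_i|\lambda_i|\le e^{Cr^{13/8}}.\tag{20}$$

**Counting dimensions.** Suppose that, for every $i\ge1$, the slices at amplitude $\delta_i$ lie within $2\varepsilon$ of a subspace of dimension less than $q^n/(3n)$. By (17), (19) and (20), all $q^n$ operators $Y_w^{\rm lin}$ then lie within $e^{-cr^{13/8}}$ of one subspace of dimension less than $q^n$.

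Their projections onto this subspace are linearly dependent. Some coefficient vector of Euclidean norm one therefore satisfies

$$\Big\|\sum_wc_wY_w^{\rm lin}\Big\|_F\le q^{n/2}e^{-cr^{13/8}}.$$

For large $r$ this contradicts Lemma 4. Hence some amplitude $\delta_i$ admits no such subspace.

The distance of a finite family from its best subspace of a given dimension is continuous in its Gram matrix, because the family is isometric to the columns of that matrix's square root. By Lemma 1, with probability tending to one, the finite network's slices are not within $\varepsilon$ of any subspace of dimension less than $q^n/(3n)$.

The slices of a tensor of rank $R$ span at most $R$ dimensions. Therefore

$$\log\operatorname{rank}_\varepsilon\ge n\log q-\log(3n)=(1-o(1))\sqrt{\frac{2L\log q}{1+4/M}}.$$

Letting $M$ tend to infinity sufficiently slowly as $\varepsilon\to0$ proves Theorem 2. ∎
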